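\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}

\begin{document}
\begin{frontmatter}

\title{Minimax rates over $\ell_q$-balls for high-dimensional regression on correlated Gaussian covariates observed through unknown nonlinear channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider sparse regression with $m$ observations of $n$ Gaussian covariates, each seen only through its own unknown, noisy and possibly nonlinear channel. There are no replicates, validation data or external instruments. Suppose that the observations are sub-Gaussian, that the channel noises are weakly correlated, and that the design is well conditioned, with every combination of at most $k$ covariates correlated with the remaining ones. Once units are fixed, and under mild scaling conditions, the minimax squared $\ell_2$-loss over the vectors of norm at most one in an $\ell_q$-ball of radius $R_q$ is of order
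\[
\min\Big\{1,\ R_q\Big(\frac{\log n}{m}+\frac{n\log n}{m^2}\Big)^{1-q/2}+\frac{R_q^{2/(2-q)}}{k}\Big\}.
\]
A convex program is consistent whenever this rate tends to zero.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $(X_{i\cdot},y_i)$ be independent observations from the linear model
\begin{equation}\label{eq-model}
y_i=\langle\beta^*,X_{i\cdot}\rangle+e_i,\qquad i=1,\dots,m,
\end{equation}
with unknown $\beta^*\in\R^n$. In a measurement error model, a surrogate $Z_{i\cdot}$ is recorded in place of $X_{i\cdot}$. Theory usually takes $Z_{i\cdot}=X_{i\cdot}+W_{i\cdot}$, with errors of known covariance. A real device may also saturate, round, miss small values, or make errors that grow with the signal \citep{carroll}. We call the conditional law of $Z_{ij}$ given $X_{ij}$ a \emph{channel}, and we ask whether $\beta^*$ can be estimated when all $n$ channels are unknown.

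In fixed dimension the obstacles have long been understood. With Gaussian covariates, even additive Gaussian errors of unknown variance destroy identifiability \citep{reiersol,benmoshe}. The classical remedies are non-Gaussian covariates \citep{bickel}, zero restrictions known in advance \citep{geraci}, and external instruments, which can also handle nonadditive errors \citep{hu}.

In high dimension, \citet{rosenbaum} obtained bounds that are useful when the errors are small. \citet{loh}, \citet{belloni} and \citet{datta} gave consistent estimators when the form of the errors is known and their moments are known or can be estimated. \citet{liwu} found the minimax rate $R_q(\log n/m)^{1-q/2}$ over $\ell_q$-balls for isotropic Gaussian covariates and additive errors of known variance. They proposed non-diagonal covariances and other types of errors for further study. \citet{cai} allow unknown increasing transformations of Gaussian covariates, but these must be free of noise. We know of no earlier consistency result for channels that are unknown, noisy and nonlinear at once, in the absence of side information.

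This paper shows that the two directions proposed by Li and Wu belong together: correlation in the design can replace knowledge of the errors. We assume Gaussian covariates, sub-Gaussian observations and weakly correlated channel noises. We also assume that every combination of at most $k$ covariates is correlated with the others. Under the scaling conditions of Theorem \ref{thm-lower}, Theorems \ref{thm-lower} and \ref{thm-upper} give the rate displayed in the abstract. The lower bound uses only additive Gaussian errors of unknown covariance. The upper bound permits an arbitrary unknown response curve for every covariate, and an unknown link for $y$, so these cost only a constant factor. For example, if $\beta^*$ has $s\le n^{1-\epsilon}$ nonzero entries and $k$ is a small fixed fraction of $n$, then uniformly consistent estimation is possible exactly when $m\gg\sqrt{sn\log n}$. A convex program reaches this threshold (Theorem \ref{thm-convex}). For comparison, known monotone channels with uncorrelated noises retain the rate of Li and Wu (Theorem \ref{thm-known}).

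The upper bound rests on one observation. Nonlinear channels perturb the covariance of two Gaussian variables by an amount of the order of their \emph{squared} correlation. Hence an irrelevant covariate may be an invalid instrument if it is strong, but it is almost valid if it is weak. We clip the strong instruments and pool the weak ones.

Several ingredients are borrowed. Linearization under a Gaussian design is due to \citet{brillinger}, and a related expansion underlies \citet{elkaroui}. Sample splitting for instruments comes from \citet{angrist}, and bounded instruments from \citet{krasker}. The square-root threshold for many weak instruments appears in \citet{chao} and \citet{mikusheva}. Sparse estimation with invalid or numerous instruments is studied by \citet{kang}, \citet{gautier} and \citet{schur}.

\section{Problem setup}

Let $(X,Z,y)\in\R^n\times\R^n\times\R$ be a centered random vector with $X\sim\mathcal N(0,\Sigma_x)$. We observe $m\ge2$ independent copies of $(Z,y)$, and we write $\Sigma_z=\E ZZ^\top$ and $\gamma=\E Zy$. For a matrix $M$, $\|M\|_\op$ is the spectral norm and $\|M\|_{1\to1}$ is the largest absolute column sum. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. Fix $L\ge1$, $\kappa>0$ and an integer $1\le k<n$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(L,\kappa)$ and may change from line to line.

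For $q\in[0,1]$ and $R_q\ge2$, let $\B_q(R_q)=\{\beta:\sum_j|\beta_j|^q\le R_q\}$, with $0^0=0$. We assume that $\beta^*\in\B_q(R_q)\cap\B_2(1)$, where $\B_2(1)$ is the Euclidean unit ball. Put
\begin{equation*}
s_0=R_q^{\frac2{2-q}},\qquad \lambda^2=\frac{\log n}{m}\Big(1+\frac nm\Big),\qquad \Psi=R_q\lambda^{2-q}+\frac{s_0}{k},
\end{equation*}
and $\bar\lambda=\min\{\lambda,s_0^{-1/2}\}$. Note that $R_q\lambda^{2-q}=(s_0\lambda^2)^{1-q/2}$. By H\"older's inequality,
\begin{equation}\label{eq-holder}
\|v\|_p^p\le R_q^{\frac{2-p}{2-q}}\big(\|v\|_2^2\big)^{\frac{p-q}{2-q}}\qquad\text{for }v\in\B_q(R_q),\ p\in[1,2].
\end{equation}
In particular, $\|\beta^*\|_1\le\sqrt{s_0}$.

The first assumption says that, on average, each reading depends only on its own covariate.

\begin{Assumption}[Unknown channels]\label{as-channel}
There are measurable functions $f_0,\dots,f_n$ such that $\E[Z_j|X]=f_j(X_j)$ for $j\ge1$ and $\E[y|X]=f_0(\langle\beta^*,X\rangle)$. With $V=Z-\E[Z|X]$ and $e=y-\E[y|X]$:
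\begin{enumerate}
\item[\rm(a)] $\E Z_jX_j=\E X_j^2$ for all $j$, and $\E y\langle\beta^*,X\rangle=\E\langle\beta^*,X\rangle^2$;
\item[\rm(b)] $\E eV=0$ and $\|\E VV^\top\|_{1\to1}\le L$;
\item[\rm(c)] $\E\exp\langle u,(Z,y)\rangle\le\exp(L\|u\|_2^2/2)$ for all $u\in\R^{n+1}$.
\end{enumerate}
\end{Assumption}

Model \eqref{eq-model} is the case $f_0(t)=t$. The $f_j$ need not be continuous or monotone. Condition (a) fixes units, which an unknown channel cannot reveal. It can be arranged by rescaling $X_j$ and $\beta^*$ whenever the covariances on its left-hand sides are nonzero. The rescaling preserves the support of $\beta^*$, and also its signs if these covariances are positive. All our conditions refer to these units.

Suppose that the channels act independently given $X$. Then $\E VV^\top$ is diagonal. Moreover, (c) holds with a larger $L$ as soon as $y$ and the individual $Z_j$ are uniformly sub-Gaussian and $\Sigma_x$ is well conditioned. This follows from the inequality $\E\prod_jg_j(X_j)\le\prod_j(\E g_j(X_j)^r)^{1/r}$ for $g_j\ge0$, where $r$ is the spectral norm of the correlation matrix of $X$ \citep[Theorem 1]{chen}. Thus, after centering, Assumption \ref{as-channel} covers bounded multiplicative errors, rounding, detection limits, noisy dichotomization, and entries set to zero with a probability that depends on their value.

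The second assumption says that no small group of covariates is cut off from the rest.

\begin{Assumption}[Connected design]\label{as-design}
{\rm(a)} $L^{-1}\I_n\preceq\Sigma_x\preceq L\I_n$. {\rm(b)} For every $J$ with $|J|\le k$ and every $v$ supported on $J$,
\[
\|(\Sigma_xv)_{J^c}\|_2\ge\kappa\|v\|_2 .
\]
\end{Assumption}

Some condition like (b) is needed. If $\Sigma_x$ is diagonal and the errors are Gaussian, variance can be moved between $X_j$ and its error, with $\beta_j^*$ and the variance of $e$ adjusted so that the law of $(Z,y)$ does not change.

Condition (b) holds for most covariances with a given nonconstant spectrum. Let $\Sigma_x$ have Haar-distributed eigenvectors and eigenvalues in $[L^{-1},L]$, with empirical mean $\mu$ and variance $\nu^2\ge4\kappa^2$. Put $M=\Sigma_x-\mu\I_n$. For a fixed unit vector $v$, the forms $v^\top Mv$ and $v^\top M^2v$ are Lipschitz functions of a uniform point on the sphere, with means $0$ and $\nu^2$. By concentration on the sphere and a union bound over nets, with probability at least $1-Ce^{-cn}$ all $|J|\le cn$ satisfy $\|M_{JJ}\|_\op\le\kappa$ and $\|(M^2)_{JJ}-\nu^2\I\|_\op\le\kappa^2$. For unit $v$ supported on $J$, this gives $\|(\Sigma_xv)_{J^c}\|_2^2=v^\top M^2v-\|(Mv)_J\|_2^2\ge2\kappa^2$. So (b) holds for all $k\le cn$.

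Let $\mathcal P$ be the class of laws that satisfy Assumptions \ref{as-channel} and \ref{as-design} with $\beta^*\in\B_q(R_q)\cap\B_2(1)$. Let $\mathcal P_G\subset\mathcal P$ consist of those for which \eqref{eq-model} holds and $Z=X+W$, where $X$, $W$ and $e$ are independent and Gaussian. We write $\Sigma_w$ for the covariance of $W$. An estimator is a measurable function of the observations, and its $\ell_p$-loss is $\|\hat\beta-\beta^*\|_p^p$.

\section{Main results}

The lower bound compares mixtures over a random design covariance. Let $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $\rho=1/300$. Let $G\in\R^{n_2\times n_1}$ have independent $\mathcal N(0,1/n)$ entries, and fix $g\in\R^{n_1}$. For $u\in\R^{n_1}$, define
\begin{equation}\label{eq-construct}
y=\langle g,U\rangle+\zeta,\qquad Z=\big(U,\ \rho G(U+\zeta u)+\eta\big),
\end{equation}
where $U\in\R^{n_1}$, $\zeta\in\R$ and $\eta\in\R^{n_2}$ are independent and standard Gaussian. Let $\Pro_u$ be the law of $m$ observations that share one draw of $G$ and are independent given $G$. The first lemma bounds the Kullback--Leibler divergence between these laws.

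\begin{Lemma}\label{lem-KL}
If $\|u\|_2,\|u'\|_2\le1$, then $D(\Pro_u\|\Pro_{u'})\le\frac{m^2}{m+n}\|u-u'\|_2^2$.
\end{Lemma}

\begin{proof}
Put $d=u-u'$. Collect the copies of $U$ and $\zeta$ in $\mathbf U\in\R^{m\times n_1}$ and $\boldsymbol\zeta\in\R^m$. These are functions of the data, and their law does not involve $u$. Given them, the last $n_2$ columns of the observed design are independent $\mathcal N(0,S_u)$ vectors, where
\[
S_u=\I_m+\frac{\rho^2}{n}(\mathbf U+\boldsymbol\zeta u^\top)(\mathbf U+\boldsymbol\zeta u^\top)^\top .
\]
For $S,S'\succeq\I_m$, the two divergences between $\mathcal N(0,S)$ and $\mathcal N(0,S')$ sum to $\frac12\mathrm{tr}[S'^{-1}(S-S')S^{-1}(S-S')]\le\frac12\|S-S'\|_F^2$. Moreover,
\[
\frac n{\rho^2}(S_u-S_{u'})=\mathbf Ud\,\boldsymbol\zeta^\top+\boldsymbol\zeta(\mathbf Ud)^\top+(\|u\|_2^2-\|u'\|_2^2)\boldsymbol\zeta\boldsymbol\zeta^\top .
\]
Since $\E\|\boldsymbol\zeta\|_2^4\le3m^2$, the right-hand side has expected squared Frobenius norm at most $42m^2\|d\|_2^2$. Summing over the columns gives $D(\Pro_u\|\Pro_{u'})\le21\rho^4m^2\|d\|_2^2/n$. Revealing $G$ can only increase the divergence, so also $D(\Pro_u\|\Pro_{u'})\le\frac m2\rho^2\E\|Gd\|_2^2\le\frac m2\|d\|_2^2$. The lemma follows from $\frac12\min\{m,m^2/n\}\le m^2/(m+n)$.
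\end{proof}

The next lemma will be used to verify Assumption \ref{as-design}(b).

\begin{Lemma}\label{lem-design}
Let $H=\left(\begin{smallmatrix}0&G^\top\\G&0\end{smallmatrix}\right)$. There is an absolute constant $c_0\in(0,1/8]$ such that, for every $n\ge1/c_0$, the following holds with probability at least $0.99$: $\|H\|_\op\le3$, and $\|(Hv)_{J^c}\|_2\ge\|v\|_2/4$ whenever $|J|\le c_0n$ and $v$ is supported on $J$.
\end{Lemma}

\begin{proof}
The usual bound for Gaussian matrices gives $\|H\|_\op\le3$ with probability at least $1-e^{-n}$. Fix $J$ and a unit vector $v=(v_1,v_2)$. Then $n\|(Hv)_{J^c}\|_2^2$ is a combination, with weights $\|v_1\|_2^2$ and $\|v_2\|_2^2$, of two chi-square variables with at least $n/4$ degrees of freedom each. Hence $\|(Hv)_{J^c}\|_2^2\ge1/8$ with probability at least $1-2e^{-n/64}$. Take a $1/30$-net of the unit sphere of $\R^J$ for each $J$. There are at most $(61e/c_0)^{c_0n}$ pairs $(J,v)$ in all, so a union bound applies when $c_0$ is small. Finally, $8^{-1/2}-3/30\ge1/4$.
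\end{proof}

\begin{Theorem}[Lower bound on $\ell_p$-loss]\label{thm-lower}
Let $L\ge4$, $\kappa\le\rho/16$ and $k\le c_0n$. Suppose that $R_q\bar\lambda^{-q}\le n^{1-\epsilon}$ for some $\epsilon>0$, and that $n$ exceeds a constant depending only on $\epsilon$. For each $p\in[1,\infty)$ there is $c=c(p,\epsilon)>0$ such that, for every estimator $\hat\beta$, each of the following events has probability at least $1/8$ under some law in $\mathcal P_G$:
\begin{enumerate}
\item[\rm(a)] $\|\hat\beta-\beta^*\|_p^p\ge cR_q\bar\lambda^{p-q}$;
\item[\rm(b)] $\|\hat\beta-\beta^*\|_p^p\ge cR_q\min\{\lambda/\sqrt{\log n},\,s_0^{-1/2}\}^{p-q}$, where the law can be chosen with $\Sigma_w$ diagonal;
\item[\rm(c)] $\|\hat\beta-\beta^*\|_2^2\ge c\min\{1,s_0/k\}$.
\end{enumerate}
In particular, the minimax $\ell_2$-loss over $\mathcal P_G$ is at least of order $\min\{1,\Psi\}$.
\end{Theorem}

\begin{proof}
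We treat (a) and (b) together. Let $t=\bar\lambda$ in case (a) and $t=\min\{\lambda/\sqrt{\log n},s_0^{-1/2}\}$ in case (b). Then $R_qt^{-q}\ge s_0\ge2$, so $s=\lfloor R_qt^{-q}/2\rfloor$ satisfies $s\ge R_qt^{-q}/4$. Also $s\le n^{1-\epsilon}$ in case (a) and $s\le n^{1-\epsilon}\sqrt{\log n}$ in case (b). Put $S=\{1,\dots,s\}$.

The Varshamov--Gilbert bounds \citep[Lemmas 4.7 and 4.10]{massart} give a family $\mathcal T$ of sets, with $|T\triangle T'|\ge s/4$ for distinct members, as follows. In case (a), its members are $s$-element subsets of $\{s+1,\dots,n_1\}$ and $\log|\mathcal T|\ge\epsilon s(\log n)/10$. In case (b), they are subsets of $S$ and $\log|\mathcal T|\ge s/8$. For a constant $0<\theta\le\rho/16$, set
\[
g=\tfrac34t\mathbf 1_S,\qquad b_T=t\mathbf 1_S+\theta t\mathbf 1_T,\qquad u_T=b_T-g,\qquad \beta_T=(b_T,0).
\]
Since $2st^q\le R_q$ and $2st^2\le1$, we have $\beta_T\in\B_q(R_q)\cap\B_2(1)$.

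There is a symmetric matrix $D_T$ with $D_Tb_T=\frac34\theta t\mathbf 1_T$ and $\|D_T\|_\op\le\|D_T\|_{1\to1}\le2\theta$. In case (b), take it diagonal, with entries $3\theta/(4+4\theta)$ on $T$ and zero elsewhere. In case (a), match $S$ with $T$ and put the block $\frac34\left(\begin{smallmatrix}-\theta^2&\theta\\\theta&0\end{smallmatrix}\right)$ on each matched pair. In both cases $u_T=(\I/4+D_T)b_T$, so $\|u_T\|_2\le1/2$.

Fix $G$ in the event of Lemma \ref{lem-design}. We claim that \eqref{eq-construct} with $u=u_T$ is the observed law of a model in $\mathcal P_G$ with $\beta^*=\beta_T$. Its second moments are
\[
\Sigma_z=\I_n+\rho H+\mathrm{diag}\big(0,\rho^2G(\I+u_Tu_T^\top)G^\top\big),\qquad \gamma=(g,\rho Gb_T),
\]
and $\E y^2=1+\|g\|_2^2$. The last term of $\Sigma_z$ has spectral norm at most $18\rho^2\le\rho/16$. Define
\[
\Sigma_w=\mathrm{diag}(\I/4+D_T,0),\qquad\Sigma_x=\Sigma_z-\Sigma_w,\qquad\E e^2=1-\langle u_T,g\rangle>0 .
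\]
Then $\Sigma_x\beta_T=\gamma$ and $\beta_T^\top\Sigma_x\beta_T+\E e^2=\E y^2$, so the Gaussian laws agree. The matrix $\Sigma_w$ is positive semidefinite with $\|\Sigma_w\|_{1\to1}\le1$. The spectrum of $\Sigma_x$ lies in $[1/4,2]$, and the covariance of $(Z,y)$ has spectral norm at most $4$. Diagonal matrices play no role in Assumption \ref{as-design}(b), which therefore holds with constant $\rho/4-\rho/16-2\theta\ge\rho/16$. This proves the claim.

By Lemma \ref{lem-KL},
\[
D(\Pro_{u_T}\|\Pro_{u_{T'}})\le2\theta^2s\,\frac{t^2\log n}{\lambda^2}\le\frac12\log|\mathcal T|
\]
if $\theta$ is small in terms of $\epsilon$. Birg\'e's form of Fano's inequality \citep[Corollary 2.18]{massart} states that, under this bound, every test among the $\Pro_{u_T}$ errs with probability at least $1/(2e+1)>0.15$ for some $T$. Since $\|\beta_T-\beta_{T'}\|_p^p\ge s(\theta t)^p/4$, some $T$ satisfies
\[
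\Pro_{u_T}\big(\|\hat\beta-\beta_T\|_p^p\ge2^{-p-2}s(\theta t)^p\big)\ge0.15 .
\]
The event of Lemma \ref{lem-design} fails with probability at most $0.01$. Hence the conditional probability is at least $1/8$ for some $G$ in that event. This proves (a) and (b).

For (c) we construct two models with the same observed law. Let $N=\lceil k/c_0\rceil$, and split the coordinates into blocks with sizes in $[N,2N)$. On each block choose a matrix as in Lemma \ref{lem-design}, and now let $H$ be the resulting block-diagonal matrix. Let $s=\lfloor\min\{s_0,k\}\rfloor$ and $z=\mathbf 1_S/\sqrt s$, where $S$ consists of $s$ coordinates in the first half of the first block.

Let $v$ keep the entries of $Hz$ that exceed $4/\sqrt N$ in absolute value. For a random first block, $\E\|v\|_2^2\le\E[\zeta^2;|\zeta|>4]<1/128$. We may therefore choose that block so that also $\|v\|_2\le1/8$. Note that $v\perp z$. Put
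\[
\Sigma=\I_n+\rho(H-vz^\top-zv^\top),\qquad x=\Sigma z=z+\rho(Hz-v).
\]
Then $\Sigma$ satisfies Assumption \ref{as-design}(b) with constant $\rho/8$. Moreover, $\|x\|_2\le2$, $\|x\|_\infty\le2/\sqrt s$ and $\|x\|_1\le2\sqrt{2N}$. The symmetric matrix $M=xz^\top+zx^\top-\langle x,z\rangle zz^\top$ thus satisfies $Mz=x$, $\|M\|_\op\le6$ and $\|M\|_{1\to1}\le C\sqrt{k/s}$, with $C$ absolute. Take $t=c\sqrt{s/k}$, with $c$ absolute and so small that $6t\le\rho/16$ and $\|tM\|_{1\to1}\le1$. Consider the two choices
\[
(\Sigma_x,\Sigma_w,\beta^*)=\Big(\Sigma,\ \tfrac14\I_n,\ \tfrac{1+t}2z\Big)\quad\text{and}\quad\Big(\Sigma+tM,\ \tfrac14\I_n-tM,\ \tfrac12z\Big),
\]
with $\E e^2$ chosen in each so that $\E y^2=1$. Both belong to $\mathcal P_G$. They have the same $\Sigma_z$ and the same $\gamma=(1+t)x/2$, so their observed laws coincide. Under one of them, $\|\hat\beta-\beta^*\|_2\ge t/4$ with probability at least $1/2$.
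\end{proof}

We turn to the upper bounds. The following lemma is all that they use about the unknown functions $f_j$.

\begin{Lemma}\label{lem-linear}
Let $C_1=2L^5$ and $\alpha=\gamma-\Sigma_z\beta^*$. Under Assumptions \ref{as-channel} and \ref{as-design}{\rm(a)},
\[
\|\Sigma_z-\Sigma_x\|_{1\to1}\le C_1\qquad\text{and}\qquad\|\alpha\|_1\le2C_1\sqrt{s_0}.
\]
If $f_0(t)=t$, then also $\gamma=\Sigma_x\beta^*$.
\end{Lemma}

\begin{proof}
Put $X_0=\langle\beta^*,X\rangle$ and $r_j=f_j(X_j)-X_j$ for $0\le j\le n$. By Assumption \ref{as-channel}(a), $r_j$ is orthogonal to $1$ and to $X_j$. Thus $\E r_j^2\le\E f_j(X_j)^2\le L$. Since $\E[X|X_j]$ is linear in $X_j$, we also have $\E r_jX=0$. With $r=(r_1,\dots,r_n)$, it follows that
\[
\Sigma_z=\Sigma_x+\E rr^\top+\E VV^\top,\qquad\gamma=\Sigma_x\beta^*+\E rr_0 .
\]
The last assertion is the case $r_0=0$.

Let $\varrho_{jl}$ be the correlation of $X_j$ and $X_l$, and let $a_{jd}$ be the coefficients of $r_j$ in the orthonormal Hermite basis. They vanish for $d\le1$. Mehler's formula gives
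\begin{equation}\label{eq-mehler}
\E r_jr_l=\sum_{d\ge2}a_{jd}a_{ld}\varrho_{jl}^d,\qquad\text{so}\qquad|\E r_jr_l|\le L\varrho_{jl}^2 .
\end{equation}
For $j\ge1$, we have $\sum_{l\ge1}\varrho_{jl}^2\le L^2\sum_l(\Sigma_x)_{jl}^2\le L^4$, which proves the first bound. If $\beta^*=0$, then $r_0=0$. Otherwise $\sum_{l\ge1}\varrho_{0l}^2\le L\|\Sigma_x\beta^*\|_2^2/\langle\beta^*,\Sigma_x\beta^*\rangle\le L^2$. Hence $\|\alpha\|_1\le L^3+C_1\|\beta^*\|_1$.
\end{proof}

We also need a standard concentration bound. Let $\Xi$ be the covariance of $(Z,y)$, so that $\|\Xi\|_\op\le L$. Let $\hat\Xi$ be the empirical second-moment matrix of at least $m/3$ of the observations. Vectors in $\R^n$ are regarded as vectors in $\R^{n+1}$ with last entry zero.

\begin{Lemma}\label{lem-conc}
Let $s\ge1$ be an integer with $\delta^2:=s(\log n)/m\le2$, and let $\mathcal W\subset\R^{n+1}$ be a fixed set with $|\mathcal W|\le n^{20s}$. Under Assumption \ref{as-channel}{\rm(c)}, there is $C_2=C_2(L)\ge L$ such that, with probability at least $1-C/n$:
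\begin{enumerate}
\item[\rm(a)] $|w^\top(\hat\Xi-\Xi)v|\le C_2\delta\|w\|_2\|v\|_2$ whenever each of $v,w$ is $3s$-sparse or lies in $\mathcal W$;
\item[\rm(b)] $\|\hat\Xi v\|_2\le C_2\sqrt{1+n/m}\,\|v\|_2$ for every $3s$-sparse $v$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For fixed unit $v,w$, Bernstein's inequality \citep[Theorem 2.8.1]{vershynin} gives $|w^\top(\hat\Xi-\Xi)v|\le C(\sqrt{t/m}+t/m)$ with probability at least $1-2e^{-t}$. Take a $1/4$-net of the unit sphere on each support of size at most $3s$. A union bound over pairs from these nets and $\mathcal W$, with $t=Cs\log n$, proves (a), since passing from the nets to the spheres costs a factor of at most two. The same argument on the whole sphere, with $t=Cn$, gives $\|\hat\Xi\|_\op\le C(1+n/m)$. Now (b) follows from (a) and $\|\hat\Xi v\|_2^2\le\|\hat\Xi\|_\op\,v^\top\hat\Xi v$.
\end{proof}

Split the sample into two halves. Let $\hat\Sigma_1$ be the empirical version of $\Sigma_z$ on the first half, and let $(\hat\Sigma_2,\hat\gamma_2)$ be that of $(\Sigma_z,\gamma)$ on the second.

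\begin{Theorem}[Upper bound on $\ell_p$-loss]\label{thm-upper}
There is an estimator, depending only on the data and on $(q,R_q,k,\kappa,L)$, such that under every law in $\mathcal P$, with probability at least $1-C/n$,
\[
\|\hat\beta-\beta^*\|_2^2\le C\min\{1,\Psi\}.
\]
If $s_0/k\le R_q\lambda^{2-q}$, then on the same event $\|\hat\beta-\beta^*\|_p^p\le CR_q\bar\lambda^{p-q}$ for all $p\in[1,2]$.
\end{Theorem}

\begin{proof}
Let $c_1=\min\{1/8,\kappa^2/(64C_1^2)\}$, and let $c_2\le c_1$ be a sufficiently small constant. If $\Psi>c_2$, then $\hat\beta=0$ satisfies both claims by \eqref{eq-holder}. So assume $\Psi\le c_2$, and put
\[
s=\big\lceil\min\{R_q\lambda^{-q},c_1k\}\big\rceil,\qquad\delta^2=\frac{s\log n}m,\qquad\tau=C_2\Big(\sqrt{\frac{\log n}m}+\frac1{\sqrt k}\Big).
\]
Then $s_0\le s\le2c_1k$, $\delta^2\le s\lambda^2\le2\Psi$ and $n\ge1/c_2$. Let $b^*$ keep the $s$ largest entries of $\beta^*$ in absolute value. If $q=0$, then $b^*=\beta^*$. If $q>0$, the omitted entries are at most $(R_q/s)^{1/q}$ in absolute value, and so
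\begin{equation}\label{eq-tail}
\|\beta^*-b^*\|_2^2\le R_q(R_q/s)^{2/q-1}=(s_0/s)^{2/q-1}\le C\Psi .
\end{equation}

Let $\mathcal H$ be a $1/n$-net of the set of $2s$-sparse unit vectors, contained in that set, with $|\mathcal H|\le n^{8s}$. Let $\clip$ project each coordinate onto $[-3\tau,3\tau]$. The instruments and the estimator are
\begin{equation}\label{eq-estimator}
w_h=\clip(\hat\Sigma_1h),\qquad\hat\beta\in\argmin_{b\in\B_0(s)\cap\B_2(1)}\ \max_{h\in\mathcal H}\big|\langle w_h,\hat\gamma_2-\hat\Sigma_2b\rangle\big| .
\end{equation}

\emph{Step 1: the weak instruments carry a constant amount of signal.} Fix $h\in\mathcal H$. Put $u=\Sigma_zh$, $a=(\Sigma_z-\Sigma_x)h$ and $Q=\{l:|u_l|\le2\tau\}$. Since $\|u\|_2\le L$, we have $|Q^c|\le L^2/(4\tau^2)\le k/4$. Let $J$ be the union of $Q^c$, the support of $h$, and $\{l:|a_l|>4\|a\|_1/k\}$. Then $|J|\le k$. By Lemma \ref{lem-linear},
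\[
\|a_{J^c}\|_2^2\le4\|a\|_1^2/k\le8C_1^2s/k\le\kappa^2/4 .
\]
Assumption \ref{as-design}(b) now gives $\|u_Q\|_2\ge\|u_{J^c}\|_2\ge\kappa/2$.

\emph{Step 2: clipping keeps this signal.} Put $z=\Sigma_z(\beta^*-b^*)$. Apply Lemma \ref{lem-conc} to the first half, with $\mathcal W$ consisting of the nonrandom vectors $u_Q$ and $z_Q$ as $h$ ranges over $\mathcal H$. Write $\xi=(\hat\Sigma_1-\Sigma_z)h=\xi'+\xi''$, where $\xi''$ keeps the $s$ largest entries of $\xi$ in absolute value. Then $\|\xi''\|_2\le C_2\delta$, and hence $\|\xi'\|_\infty\le C_2\delta/\sqrt s\le\tau$.

On $Q$, the vector $\clip(u+\xi')$ equals $u+\xi'$. On $Q^c$, it has the signs of $u$ and norm at most $3\tau|Q^c|^{1/2}\le3L/2$. Since $\clip$ is $1$-Lipschitz, we obtain
\[
w_h=u_Q+\xi_Q+w'+w'',
\]
where $\langle w',u\rangle\ge0$, $\|w'\|_2\le3L/2$ and $\|w''\|_2\le2C_2\delta$. Also $|\langle\xi,u_Q\rangle|\le C_2L\delta$ and $|\langle\xi,z_Q\rangle|\le C_2\delta\|z\|_2$. For small $c_2$, Step 1 and \eqref{eq-tail} therefore give, for all $h\in\mathcal H$,
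\begin{equation}\label{eq-signal}
\langle w_h,\Sigma_zh\rangle\ge\frac{\kappa^2}4-3C_2L\delta\ge\frac{\kappa^2}8,\qquad|\langle w_h,z\rangle|\le C\|z\|_2\le C\sqrt\Psi .
\end{equation}
In addition, $\|w_h\|_2\le\|\hat\Sigma_1h\|_2\le C_2\sqrt{1+n/m}$.

\emph{Step 3: clipping limits the bias.} By Lemma \ref{lem-linear},
\begin{equation}\label{eq-bias}
|\langle w_h,\alpha\rangle|\le3\tau\|\alpha\|_1\le C\tau\sqrt{s_0}\le C\sqrt\Psi .
\end{equation}
Condition on the first half, and apply Lemma \ref{lem-conc} to the second half with $\mathcal W=\{w_h\}$ and $v=(-b,1)$. For all $h\in\mathcal H$ and all $b\in\B_0(s)\cap\B_2(1)$,
\[
\big|\langle w_h,(\hat\gamma_2-\hat\Sigma_2b)-(\gamma-\Sigma_zb)\rangle\big|\le C\delta\sqrt{1+n/m}=C\sqrt s\,\lambda\le C\sqrt\Psi .
\]
We have $\gamma-\Sigma_zb=\alpha+z+\Sigma_z(b^*-b)$. With \eqref{eq-signal} and \eqref{eq-bias}, this yields
\begin{equation}\label{eq-uniform}
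\big|\langle w_h,\hat\gamma_2-\hat\Sigma_2b\rangle-\langle w_h,\Sigma_z(b^*-b)\rangle\big|\le C\sqrt\Psi .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq-uniform}, the objective in \eqref{eq-estimator} is at most $C\sqrt\Psi$ at $b^*$, and hence at $\hat\beta$. Put $\Delta=b^*-\hat\beta$. A second use of \eqref{eq-uniform} gives $|\langle w_h,\Sigma_z\Delta\rangle|\le C\sqrt\Psi$ for all $h$. If $\Delta\ne0$, choose $h$ within $1/n$ of $\Delta/\|\Delta\|_2$. Then, for small $c_2$,
\[
\langle w_h,\Sigma_z\Delta\rangle\ge\Big(\frac{\kappa^2}8-\frac{L\|w_h\|_2}n\Big)\|\Delta\|_2\ge\frac{\kappa^2}{16}\|\Delta\|_2 .
\]
Thus $\|\Delta\|_2^2\le C\Psi$, and \eqref{eq-tail} gives the first claim. Under the condition of the second claim, $\Psi\le2R_q\lambda^{2-q}$ and $\bar\lambda=\lambda$. Hence $\|\Delta\|_p^p\le(2s)^{1-p/2}\|\Delta\|_2^p\le CR_q\lambda^{p-q}$. The same bound holds for $\beta^*-b^*$ by \eqref{eq-holder} and \eqref{eq-tail}.
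\end{proof}

The estimator \eqref{eq-estimator} searches over supports. To obtain a convex program, we treat $\alpha$ as a second parameter. Let $A=[\Sigma_z,\I_n]$ and $\hat A_i=[\hat\Sigma_i,\I_n]$ for $i=1,2$. Let $\mathcal K$ be the set of $\vartheta\in\R^{2n}$ with $\|\vartheta\|_1\le3C_1\sqrt{s_0}$ and $\|\vartheta\|_2\le3C_1$. Define
\[
(\tilde\beta,\tilde\alpha)\in\argmin_{\vartheta\in\mathcal K}\big\|\hat A_1^\top(\hat\gamma_2-\hat A_2\vartheta)\big\|_\infty .
\]
This program uses neither $k$ nor $\kappa$.

\begin{Theorem}[Upper bound for a convex program]\label{thm-convex}
Under every law in $\mathcal P$, with probability at least $1-C/n$,
\[
\|\tilde\beta-\beta^*\|_2^2\le C\big(\sqrt{s_0}\,\lambda+s_0/k\big).
\]
This bound equals $C\Psi$ when $q=1$. For every $q\in[0,1]$, it tends to zero whenever $\Psi$ does.
\end{Theorem}

\begin{proof}
We may assume $s_0\lambda^2\le1$, since $\mathcal K$ is bounded. Let $s=\lceil s_0\rceil$ and $\vartheta^*=(\beta^*,\alpha)$. Lemma \ref{lem-linear} and the bound $\|\alpha\|_2\le2L$ show that $\vartheta^*\in\mathcal K$. Moreover,
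\[
\hat\gamma_2-\hat A_2\vartheta^*=(\hat\gamma_2-\gamma)-(\hat\Sigma_2-\Sigma_z)\beta^* .
\]
By Lemma \ref{lem-conc}(b), $\|\hat A_1u\|_2\le C\sqrt{1+n/m}$ for all $s$-sparse unit $u$. Apply Lemma \ref{lem-conc}(a) to the second half with sparsity one, taking $\mathcal W$ to be the columns of $\hat A_1$ together with $(-\beta^*,1)$. It shows that the objective at $\vartheta^*$ is at most $C\lambda$. Hence $d=(\tilde\beta,\tilde\alpha)-\vartheta^*$ satisfies
\[
|\langle\hat A_1d,\hat A_2d\rangle|\le C\lambda\|d\|_1\le C\sqrt{s_0}\,\lambda .
\]

Next, consider the bilinear form
\[
\langle\hat A_1u,\hat A_2v\rangle-\langle Au,Av\rangle=\langle\hat A_1u,(\hat A_2-A)v\rangle+\langle(\hat A_1-A)u,Av\rangle .
\]
Let $u$ and $v$ range over $1/4$-nets of the unit spheres on supports of size at most $s$. Apply Lemma \ref{lem-conc}(a) to the second half with $\mathcal W=\{\hat A_1u\}$, and to the first half with $\mathcal W=\{Av\}$. The form is then at most $C\sqrt s\,\lambda$ in absolute value on the nets, and hence on all pairs of $s$-sparse unit vectors. Sorting the entries of $d$ into groups of $s$ writes $d$ as a sum of $s$-sparse vectors whose norms add up to at most $\|d\|_2+\|d\|_1/\sqrt s\le C$. Therefore $\|Ad\|_2^2\le C\sqrt{s_0}\,\lambda$.

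Put $\Delta=\tilde\beta-\beta^*$. By Lemma \ref{lem-linear}, $Ad=\Sigma_x\Delta+a$, where $r:=\|\Delta\|_1+\|a\|_1\le C\sqrt{s_0}$. The set $J=\{l:|\Delta_l|+|a_l|>r/k\}$ has at most $k$ elements. Both $\|\Delta_{J^c}\|_2$ and $\|a_{J^c}\|_2$ are at most $r/\sqrt k$. By Assumption \ref{as-design},
\[
\kappa\|\Delta_J\|_2\le\|(\Sigma_x\Delta_J)_{J^c}\|_2\le\|Ad\|_2+(L+1)r/\sqrt k ,
\]
and the bound follows.
\end{proof}

The last theorem shows what is gained by knowing the channels. It inverts the map from latent to observed covariances, as \citet{fan} do for dichotomized variables.

\begin{Theorem}[Upper bound for known channels]\label{thm-known}
Suppose that Assumptions \ref{as-channel} and \ref{as-design}{\rm(a)} hold, that $f_0(t)=t$, and that $\E VV^\top$ is diagonal. Suppose also that $f_1,\dots,f_n$ are nondecreasing, and that they and the variances $\sigma_j^2=\E X_j^2$ are known. Then some estimator satisfies $\|\hat\beta-\beta^*\|_2^2\le CR_q(\log n/m)^{1-q/2}$ with probability at least $1-C/n$.
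\end{Theorem}

\begin{proof}
Let $\lambda_0^2=(\log n)/m$, $s=\lceil R_q\lambda_0^{-q}\rceil$ and $\delta=\sqrt s\,\lambda_0$. We may assume that $\delta$ is below a small constant, since otherwise $\hat\beta=0$ suffices. For $j\ne l$, let $F_{jl}(t)$ be the value of $\E f_j(X_j)f_l(X_l)$ when $\E X_jX_l=t$. We consider it on the interval $|t|\le(1-L^{-2}/2)\sigma_j\sigma_l$. The true covariance is at most $(1-L^{-2})\sigma_j\sigma_l$ in absolute value, so it is at distance at least $c$ from the endpoints.

The series in \eqref{eq-mehler} gives $|F_{jl}'(t)-1|\le C|t|$. Hoeffding's covariance formula and Plackett's identity give
\[
F_{jl}'(t)=\iint\phi_t(x,x')\,df_j(x)\,df_l(x'),
\]
where $\phi_t$ is the joint Gaussian density. For a large constant $T$, the Cauchy--Schwarz inequality gives $\E[f_j(X_j)X_j;|X_j|>T]\le\sigma_j^2/2$. By Assumption \ref{as-channel}(a),
\[
\sigma_j^2/2\le\E\big[(f_j(X_j)-f_j(0))X_j;|X_j|\le T\big]\le T\big(f_j(T)-f_j(-T)\big).
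\]
Since $\phi_t\ge c$ on $[-T,T]^2$, we conclude that $F_{jl}'\ge c$.

Let $(\hat\Sigma,\hat\gamma)$ be the empirical version of $(\Sigma_z,\gamma)$ on the whole sample. Put $\hat\Gamma_{jj}=\sigma_j^2$, and for $j\ne l$ let $\hat\Gamma_{jl}$ minimize $|F_{jl}(t)-\hat\Sigma_{jl}|$ over the above interval. By Lemma \ref{lem-conc} with sparsity one, all entries of $\hat\Sigma-\Sigma_z$ are at most $C\lambda_0$ in absolute value. Hence $F_{jl}(\hat\Gamma_{jl})=\hat\Sigma_{jl}$ and $|\hat\Gamma_{jl}-(\Sigma_x)_{jl}|\le C\lambda_0$. The mean value theorem gives
\[
\hat\Gamma-\Sigma_x=\hat\Sigma-\Sigma_z+M,\qquad|M_{jl}|\le C\lambda_0\big(|(\Sigma_x)_{jl}|+\lambda_0\big).
\]
This bound also holds on the diagonal, because $\sigma_j^2\ge1/L$. Every $2s\times2s$ submatrix of $M$ has Frobenius norm at most $C(\delta+\delta^2)$. By Lemma \ref{lem-conc}, $|u^\top(\hat\Gamma-\Sigma_x)v|$ and $|\langle u,\hat\gamma-\gamma\rangle|$ are thus at most $C\delta$ for all $2s$-sparse unit $u,v$.

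Let $\hat\beta$ minimize $\frac12b^\top\hat\Gamma b-\langle\hat\gamma,b\rangle$ over $\B_0(s)\cap\B_2(1)$. Let $b^*$ keep the $s$ largest entries of $\beta^*$, so that $\|\beta^*-b^*\|_2\le\delta$ as in \eqref{eq-tail}. Put $\Delta=\hat\beta-b^*$. Since $\gamma=\Sigma_x\beta^*$, optimality of $\hat\beta$ gives
\[
(L^{-1}-C\delta)\|\Delta\|_2^2\le\Delta^\top\hat\Gamma\Delta\le2\langle\Delta,\hat\gamma-\hat\Gamma b^*\rangle\le C\delta\|\Delta\|_2 .
\]
Hence $\|\hat\beta-\beta^*\|_2^2\le C\delta^2\le CR_q\lambda_0^{2-q}$.
\end{proof}

\begin{Remark}
{\rm(i)} Under the conditions of Theorem \ref{thm-lower}, the minimax $\ell_2$-loss is of order $\min\{1,\Psi\}$ over both $\mathcal P_G$ and $\mathcal P$. If also $s_0/k\le R_q\lambda^{2-q}$, the minimax $\ell_p$-loss is of order $R_q\bar\lambda^{p-q}$ for every $p\in[1,2]$. Compared with \citet{raskutti} and \citet{liwu}, the sample size $m$ is replaced by $m^2/(m+n)$. The term $s_0/k$ reflects a failure of identifiability, so it does not decrease with $m$. When $k$ is proportional to $n$, it decreases as the dimension grows.

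{\rm(ii)} Parts (a) and (c) of Theorem \ref{thm-lower} use correlated errors. For channels that act independently, part (b) shows that the term $n/m^2$ is still unavoidable. When $s_0/k\le R_q\lambda^{2-q}$, it matches Theorem \ref{thm-upper} in the $\ell_2$-loss up to a factor $(\log n)^{1-q/2}$. We have not determined whether this factor, or the term $s_0/k$, is needed for that subclass.
\end{Remark}

\section{Conclusion}

For a connected Gaussian design, a sparse regression vector can be estimated, in the units of Assumption \ref{as-channel}, without knowing how the covariates or the response were distorted. We have determined the minimax rate for this problem up to constants. Assumption \ref{as-design}(b) excludes narrowly banded and autoregressive designs when $k$ is large, and Lemma \ref{lem-linear} relies on Gaussian covariates. Other questions left open are matching upper bounds for $p>2$, the sharp dependence on $\kappa$ and $L$, and whether the exact rate for $q<1$ can be attained in polynomial time.

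\begin{thebibliography}{99}

\bibitem[Angrist and Krueger(1995)]{angrist} Angrist, J.D., Krueger, A.B., 1995. Split-sample instrumental variables estimates of the return to schooling. J. Bus. Econom. Statist. 13, 225--235.

\bibitem[Belloni et al.(2017)]{belloni} Belloni, A., Rosenbaum, M., Tsybakov, A.B., 2017. Linear and conic programming estimators in high dimensional errors-in-variables models. J. R. Stat. Soc. B 79, 939--956.

\bibitem[Ben-Moshe(2020)]{benmoshe} Ben-Moshe, D., 2020. Identification of linear regressions with errors in all variables. arXiv:1404.1473.

\bibitem[Bickel and Ritov(1987)]{bickel} Bickel, P.J., Ritov, Y., 1987. Efficient estimation in the errors in variables model. Ann. Statist. 15, 513--540.

\bibitem[Brillinger(1982)]{brillinger} Brillinger, D.R., 1982. A generalized linear model with ``Gaussian'' regressor variables. In: A Festschrift for Erich L. Lehmann. Wadsworth, pp. 97--114.

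\bibitem[Cai and Zhang(2018)]{cai} Cai, T.T., Zhang, L., 2018. High-dimensional Gaussian copula regression: adaptive estimation and statistical inference. Statist. Sinica 28, 963--993.

\bibitem[Carroll et al.(2006)]{carroll} Carroll, R.J., Ruppert, D., Stefanski, L.A., Crainiceanu, C.M., 2006. Measurement Error in Nonlinear Models: A Modern Perspective. Chapman and Hall/CRC.

\bibitem[Chao and Swanson(2005)]{chao} Chao, J.C., Swanson, N.R., 2005. Consistent estimation with a large number of weak instruments. Econometrica 73, 1673--1692.

\bibitem[Chen et al.(2015)]{chen} Chen, W.-K., Dafnis, N., Paouris, G., 2015. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. Adv. Math. 280, 643--689.

\bibitem[Datta and Zou(2017)]{datta} Datta, A., Zou, H., 2017. CoCoLasso for high-dimensional error-in-variables regression. Ann. Statist. 45, 2400--2426.

\bibitem[El Karoui(2010)]{elkaroui} El Karoui, N., 2010. The spectrum of kernel random matrices. Ann. Statist. 38, 1--50.

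\bibitem[Fan et al.(2017)]{fan} Fan, J., Liu, H., Ning, Y., Zou, H., 2017. High dimensional semiparametric latent graphical model for mixed data. J. R. Stat. Soc. B 79, 405--421.

\bibitem[Gautier et al.(2018)]{gautier} Gautier, E., Rose, C., Tsybakov, A.B., 2018. High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.

\bibitem[Geraci(1976)]{geraci} Geraci, V.J., 1976. Identification of simultaneous equation models with measurement error. J. Econometrics 4, 263--283.

\bibitem[Hu and Schennach(2008)]{hu} Hu, Y., Schennach, S.M., 2008. Instrumental variable treatment of nonclassical measurement error models. Econometrica 76, 195--216.

\bibitem[Kang et al.(2016)]{kang} Kang, H., Zhang, A., Cai, T.T., Small, D.S., 2016. Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. J. Amer. Statist. Assoc. 111, 132--144.

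\bibitem[Krasker and Welsch(1985)]{krasker} Krasker, W.S., Welsch, R.E., 1985. Resistant estimation for simultaneous-equations models using weighted instrumental variables. Econometrica 53, 1475--1488.

\bibitem[Li and Wu(2019)]{liwu} Li, X., Wu, D., 2019. Minimax rates of $\ell_p$-losses for high-dimensional linear regression models with additive measurement errors over $\ell_q$-balls. arXiv:1911.08063.

\bibitem[Loh and Wainwright(2012)]{loh} Loh, P.-L., Wainwright, M.J., 2012. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. Ann. Statist. 40, 1637--1664.

\bibitem[Massart(2007)]{massart} Massart, P., 2007. Concentration Inequalities and Model Selection. Springer.

\bibitem[Mikusheva and Sun(2022)]{mikusheva} Mikusheva, A., Sun, L., 2022. Inference with many weak instruments. Rev. Econom. Stud. 89, 2663--2686.

\bibitem[Raskutti et al.(2011)]{raskutti} Raskutti, G., Wainwright, M.J., Yu, B., 2011. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inform. Theory 57, 6976--6994.

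\bibitem[Reiers{\o}l(1950)]{reiersol} Reiers{\o}l, O., 1950. Identifiability of a linear relation between variables which are subject to error. Econometrica 18, 375--389.

\bibitem[Rosenbaum and Tsybakov(2010)]{rosenbaum} Rosenbaum, M., Tsybakov, A.B., 2010. Sparse recovery under matrix uncertainty. Ann. Statist. 38, 2620--2651.

\bibitem[Schur et al.(2026)]{schur} Schur, F., Pfister, N., Ding, P., Mukherjee, S., Peters, J., 2026. Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

\bibitem[Vershynin(2018)]{vershynin} Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

\end{thebibliography}
\end{document}
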